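# A sharp parameter criterion for regularized viscosity methods at contraction constant one

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ceng and Yao proved strong convergence theorems for four regularized viscosity methods that seek a common solution of a general system of variational inequalities, a split feasibility problem and a fixed point problem. Their viscosity mapping is a contraction. In this paper, we determine what remains true when it is only nonexpansive. Let $\sigma_n$ be the decreasing, nonsummable viscosity weights, let $\alpha_n=o(\sigma_n)$ be the Tikhonov parameters, and keep the other parameters fixed. Under regularity conditions on the two sequences that cover all power-logarithmic choices, we prove that bounded orbits cluster weakly only at solutions, for all data, if and only if
$$n\sigma_n^2+n\alpha_n\log(2+n\sigma_n)\to\infty .$$
For summable $\alpha_n$ and regular weights, the criterion is $n\sigma_n^2\to\infty$. In particular, with summable regularization and $\sigma_n=n^{-a}$, $\frac12\le a\le1$, the iterates may have no weak limit although the domain is bounded and the solution is unique. None of the parameter sequences considered gives strong convergence for all data.

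**AMS Subject Classification:** 49J40; 47H09; 47J25

**Keywords:** viscosity method; hierarchical fixed point problem; split feasibility problem; Tikhonov regularization; counterexample

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, with metric projection $P_C$. We write $\operatorname{Fix}(T)$ for the fixed point set of a mapping $T$ and $\omega_w(x_n)$ for the set of weak cluster points of a sequence $\{x_n\}$.

Given $B_1,B_2:C\to\mathcal H$ and $\mu_1,\mu_2>0$, the general system of variational inequalities of Ceng, Wang and Yao [1] asks for $x^*,y^*\in C$ with
$$\langle\mu_1B_1y^*+x^*-y^*,x-x^*\rangle\ge0,\qquad \langle\mu_2B_2x^*+y^*-x^*,x-y^*\rangle\ge0,\qquad\forall x\in C.$$
The first components of its solutions form the set $\Xi=\operatorname{Fix}(G)$, where
$$G=P_C(I-\mu_1B_1)P_C(I-\mu_2B_2).$$

Next, let $A$ be a bounded linear operator from $\mathcal H$ into a second Hilbert space, and let $D$ be a nonempty closed convex subset of that space. The split feasibility problem [2] has the solution set $\Gamma=\{x\in C:Ax\in D\}$. Put $\nabla f=A^*(I-P_D)A$. The Tikhonov regularized projection step of Xu [3] is
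$$K_\alpha=P_C(I-\lambda\nabla f-\lambda\alpha I).$$

For a strict pseudocontraction $S:C\to C$, Ceng and Yao [4] gave four methods for finding a point of $F=\operatorname{Fix}(S)\cap\Xi\cap\Gamma$. With constant relaxation parameters and $S_\theta=(1-\theta)I+\theta S$, their first result reads as follows.

**Theorem CY** (see [4, Theorem 3.1]) *Let $B_i$ be $\eta_i$-inverse strongly monotone with $\mu_i<2\eta_i$, let $0<\lambda<2/\|A\|^2$, let $S$ be $k$-strictly pseudocontractive, and let $F\neq\emptyset$. Let $Q:C\to C$ be a $\rho$-contraction with $\rho<\frac12$. Take $0<\beta<1$ and $0<\theta\le1-k$, and set*
$$z_n=Gx_n,\qquad y_n=\sigma_nQx_n+(1-\sigma_n)K_{\alpha_n}z_n,\qquad x_{n+1}=\beta x_n+(1-\beta)S_\theta y_n,$$
*where $\alpha_n>0$, $\sum\alpha_n<\infty$, $\sigma_n\in[0,1]$, $\sigma_n\to0$ and $\sum\sigma_n=\infty$. Then the three sequences converge strongly to $\bar x=P_FQ\bar x$ if and only if $\|y_n-z_n\|\to0$.*

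The number $\frac12$ enters only in the last step of the proof in [4], where $(1-\sigma_n)^2$ is bounded by $1-\sigma_n$. Keeping the square admits every $\rho<1$, as is usual for viscosity methods [5, 6]. The real boundary is therefore $\rho=1$. There the target is the solution set
$$\Omega=\{x\in F:\langle x-Qx,z-x\rangle\ge0,\ \forall z\in F\}$$
of a hierarchical fixed point problem in the sense of Moudafi and Maingé [7].

For two nonexpansive mappings $T$ and $Q$, Moudafi [8] studied the iteration which, with constant relaxation, is
$$x_{n+1}=\beta x_n+(1-\beta)\big(\sigma_nQx_n+(1-\sigma_n)Tx_n\big).\tag{1.1}$$
He identified its limit under the a posteriori hypothesis $\|x_{n+1}-x_n\|=o(\sigma_n)$; see also [9]. Maingé and Moudafi [10] and Marino and Xu [11] added a vanishing contractive term, whose weight plays the role of $\alpha_n$. In that approach the a posteriori hypothesis is obtained from conditions of the type $|\sigma_{n+1}-\sigma_n|=o(\alpha_n\sigma_n)$, which for power weights require $n\alpha_n\to\infty$. Other positive results concern hierarchical minimization [12], or assume a summability condition linking the parameters to the geometry of the data [13, 14].

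We ask which parameters guarantee $\omega_w(x_n)\subset\Omega$ for all data and all bounded orbits. For regular sequences with $\alpha_n=o(\sigma_n)$, in the sense of Section 3, and fixed remaining parameters, the answer for each of the four methods is
$$n\sigma_n^2+n\alpha_n\log(2+n\sigma_n)\to\infty.\tag{1.2}$$
For $\sigma_n=n^{-a}$ this gives three regimes.

| Weights | Cluster points of bounded orbits are always solutions |
|---|---|
| $0<a<\frac12$ | for every such $\alpha_n$, and also without regularization |
| $\frac12\le a<1$ | exactly when $\alpha_n\,n\log n\to\infty$ |
| $a=1$ | for no such $\alpha_n$ |

Section 3 proves sufficiency and Section 4 constructs the counterexample. In the example, a very small component of $Q$ builds up a wave of width $w$. An averaged shift carries the wave for $N=O(w^2)$ steps, before it has had time to disperse. The wave then hits the split feasibility constraint, which pushes the iterate along $F$, away from the solution. The impact lasts $O(w)$ steps, and if $w\sigma_N=O(1)$ the viscosity term is too weak to cancel it.

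The scale $N\approx w^2$ and the use of shifts are familiar from the $n^{-1/2}$ asymptotic regularity bound for Krasnosel'skiĭ–Mann iterations; see [15]. The waves are assembled by a gliding hump argument.

## 2 Preliminaries

We first collect standard properties of the mappings involved.

**Proposition 2.1** (see [3, 4, 16]) *Let $A$, $B_i$, $S$, $\lambda$, $\mu_i$, $\theta$ be as in Theorem CY, with $F\ne\emptyset$.*

(i) *$S_\theta$ is nonexpansive, $\operatorname{Fix}(S_\theta)=\operatorname{Fix}(S)$ and $\operatorname{Fix}(K_0)=\Gamma$.*

(ii) *$G$ and $K_0$ are averaged. In particular, they are nonexpansive, and there is $\nu_0>0$ such that $\|Tx-z\|^2\le\|x-z\|^2-\nu_0\|Tx-x\|^2$ for $T\in\{G,K_0\}$, $x\in C$ and $z\in F$.*

(iii) *$I-t\nabla f$ is nonexpansive when $0\le t\|A\|^2\le2$.*

By (iii) with $t=\lambda/(1-\lambda\alpha)$, the mapping $K_\alpha$ is $(1-\lambda\alpha)$-Lipschitz for all small $\alpha\ge0$.

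**Lemma 2.1** (see [17]) *Let $\{x_n\}$ and $\{w_n\}$ be bounded, and let $x_{n+1}=\beta x_n+(1-\beta)w_n$ with $0<\beta<1$. If $\limsup(\|w_{n+1}-w_n\|-\|x_{n+1}-x_n\|)\le0$, then $\|w_n-x_n\|\to0$.*

The next lemma combines the demiclosedness principle and Minty's lemma.

**Lemma 2.2** (see [18]) *Let $T,Q:C\to C$ be nonexpansive.*

(i) *If $x_n-Tx_n\to0$, then $\omega_w(x_n)\subset\operatorname{Fix}(T)$.*

(ii) *A point $x\in F$ lies in $\Omega$ if and only if $\langle z-Qz,x-z\rangle\le0$ for all $z\in F$.*

**Lemma 2.3** *For $x,y\in\mathcal H$ and $t\in[0,1]$,*
$$\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle,\qquad \|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2 .$$

**Lemma 2.4** (Abel's inequality) *Let $J$ be a finite interval of integers. Suppose that the sum of $a_n$ over each subinterval of $J$ has modulus at most $B$. If $c_n\ge0$ is monotone on $J$, then the sum of $c_na_n$ over each subinterval has modulus at most $B\max_Jc_n$.*

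## 3 Viscosity methods with a nonexpansive mapping and their convergence criteria

Fix $\beta\in(0,1)$, $\theta\in(0,1]$, $\tau\in[0,1)$ and $\lambda,\mu_1,\mu_2>0$, and put $h=1-\beta$. We call the data *admissible* if they satisfy the hypotheses of Theorem CY, except that $Q:C\to C$ need only be nonexpansive.

**Algorithm 3.1** Let $U_\alpha$ be one of the four families
$$K_\alpha G,\qquad GK_\alpha,\qquad \tau K_\alpha^2+(1-\tau)GK_\alpha,\qquad K_\alpha^2G.$$
Starting from $x_0\in C$, set
$$u_n=U_{\alpha_n}x_n,\qquad y_n=\sigma_nQx_n+(1-\sigma_n)u_n,\qquad x_{n+1}=\beta x_n+hS_\theta y_n.\tag{3.1}$$

These are Algorithms 3.1, 3.2, 4.1 and 4.2 of [4], with $\tau_n=\tau(1-\sigma_n)$ in the third. All results below hold for each of the four families. We always assume
$$0<\sigma_{n+1}\le\sigma_n\le\tfrac12,\qquad\sigma_n\to0,\qquad\sum\sigma_n=\infty,\qquad0\le\lambda\alpha_n\le\tfrac12,\tag{3.2}$$
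together with at least one of the following:

- **(C1)** $\sum\alpha_n<\infty$;
- **(C2)** $\alpha_n>0$, and $\alpha_n/\sigma_n$ is eventually nonincreasing with limit $0$.

Two regularity conditions are assumed only where stated:

- **(R1)** $\sigma_{n+1}/\sigma_n=1+O(1/n)$;
- **(R2)** $\alpha_{n+1}/\alpha_n=1+O(1/n)$, and the sequences $\sigma_n-\sigma_{n+1}$, $n\sigma_n^2$ and $n\alpha_n$ are eventually monotone.

Both hold when $\sigma_n$ and $\alpha_n$ are eventually of the form $cn^{-a}(\log n)^b$. The letter $M$ denotes positive constants independent of the running indices.

For small $\alpha,\alpha'\ge0$ and $x,x'$ in a bounded subset of $C$, we have
$$\|U_\alpha x-U_{\alpha'}x'\|\le(1-\lambda\alpha)\|x-x'\|+M|\alpha-\alpha'|.\tag{3.3}$$
Put $R(x)=\|Gx-x\|+\|K_0x-x\|$. Then there is $\nu>0$ such that
$$\|U_0x-x\|\le2R(x),\qquad\|U_0x-z\|^2\le\|x-z\|^2-\nu R(x)^2,\qquad\forall x\in C,\ z\in F.\tag{3.4}$$
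The first inequality follows from nonexpansiveness. For the second, let $\{T,T'\}=\{G,K_0\}$, apply Proposition 2.1(ii) twice, and use $\|T'x-x\|\le\|T'Tx-Tx\|+2\|Tx-x\|$. This settles the first two families. The other two follow because $K_0$ does not increase the distance to $z$ and $\tau<1$.

**Lemma 3.1** *Let the data be admissible and let $\{x_n\}$ be bounded.*

(i) *For each $z\in F$ and all large $n$,*
$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-\tfrac{h\nu}4R(x_n)^2-2h\sigma_n\langle z-Qz,x_n-z\rangle+M(\alpha_n+\sigma_n^2).\tag{3.5}$$

(ii) *$R(x_n)\to0$, $\|y_n-x_n\|\to0$ and $\omega_w(x_n)\subset F$.*

(iii) *If $\{x_n\}$ converges weakly, its limit lies in $\Omega$.*

*Proof* Write $y_n-z=(1-\sigma_n)(u_n-z)+\sigma_n(Qx_n-Qz)+\sigma_n(Qz-z)$. Lemma 2.3, (3.3) and (3.4) give
$$\|y_n-z\|^2\le\|x_n-z\|^2-\tfrac\nu2R(x_n)^2+M\alpha_n-2\sigma_n\langle z-Qz,y_n-z\rangle .$$
Moreover, $\|y_n-x_n\|\le2R(x_n)+M(\sigma_n+\alpha_n)$. Replace $y_n$ by $x_n$ in the inner product and absorb the resulting multiple of $\sigma_nR(x_n)$ by Young's inequality. Since $\|x_{n+1}-z\|^2\le\beta\|x_n-z\|^2+h\|y_n-z\|^2$, this proves (i).

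For large $n$, (3.3) gives
$$\|S_\theta y_{n+1}-S_\theta y_n\|\le\|x_{n+1}-x_n\|+\varepsilon_n,\qquad \varepsilon_n=M(|\sigma_{n+1}-\sigma_n|+|\alpha_{n+1}-\alpha_n|).\tag{3.6}$$
By Lemma 2.1, $S_\theta y_n-x_n\to0$, and so $x_{n+1}-x_n\to0$. Now (3.5) gives $R(x_n)\to0$. Hence $y_n-x_n\to0$ and $S_\theta x_n-x_n\to0$, and Lemma 2.2(i) proves (ii).

Finally, let $x_n\rightharpoonup x$. If $\langle z-Qz,x-z\rangle>0$ for some $z\in F$, then summing (3.5) contradicts $\sum\sigma_n=\infty$, under either (C1) or (C2). So $x\in\Omega$ by Lemma 2.2(ii). $\square$

By (ii), the residual conditions in [4], such as $\|y_n-z_n\|\to0$, hold for every bounded orbit. They therefore cannot detect whether its cluster points are solutions.

**Theorem 3.1** *Let the data be admissible, let $\{x_n\}$ be a bounded orbit of Algorithm 3.1, and assume (R1). Suppose that either*

(a) *(C1) holds and $n\sigma_n^2\to\infty$; or*

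(b) *(C2), (R2) and (1.2) hold.*

*Then $\omega_w(x_n)\subset\Omega$. In particular, if $\Omega=\{\bar x\}$, then $x_n\rightharpoonup\bar x$.*

*Proof* By (R1), there is $r\ge1$ such that
$$\sigma_n\le\sigma_N(N/n)^r,\qquad1\le n\le N.\tag{3.7}$$
The main task is to show that
$$O_N=\max_{0\le P\le1/\sigma_N}\|x_{N+P}-x_N\|$$
tends to zero. We proceed in four steps.

**Step 1.** *If $|\alpha_{n+1}-\alpha_n|=O(\sigma_n/n)$, then $O_N\to0$ along every sequence of indices on which $N\sigma_N^2\to\infty$.*

Put $v_n=x_{n+1}-x_n$, so that $v_{n+1}=\beta v_n+h(S_\theta y_{n+1}-S_\theta y_n)$. Lemma 2.3 and (3.6) yield
$$\|v_{n+1}\|^2+\beta\|v_{n+1}-v_n\|^2\le(\|v_n\|+\varepsilon_n)^2,\qquad\varepsilon_n=O(\sigma_n/n).\tag{3.8}$$
We claim that $\|v_N\|=o(\sigma_N)$ along the given indices. Suppose instead that $\|v_N\|\ge\delta\sigma_N$ for some $\delta>0$ and infinitely many of them. By (3.7), there is $\kappa\in(0,\frac12)$, independent of $N$, such that $\sum_{n=m}^{N-1}\varepsilon_n\le\delta\sigma_N/2$ for $m=\lceil(1-\kappa)N\rceil$. Set
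$$a_n=\|v_n\|+\sum_{j=n}^{N-1}\varepsilon_j,\qquad m\le n\le N.$$
By (3.8), $a_n$ is nonincreasing, and
$$a_n\ge\delta\sigma_N,\qquad\|v_n\|\ge a_n/2,\qquad\beta\|v_{n+1}-v_n\|^2\le a_n^2-a_{n+1}^2 .$$

Let $d>0$ bound the diameter of the orbit, and put $L=\lceil4d/a_n\rceil$. As $a_n\le2d$, we have $La_n\le6d$. Suppose that $n+L\le N$. Since
$$\|v_n+\dots+v_{n+L-1}\|\le d\le La_n/4,$$
some $j\in[n,n+L)$ satisfies $\|v_j-v_n\|\ge a_n/4$. The Cauchy–Schwarz inequality then gives $\beta a_n^2/16\le L(a_n^2-a_{n+L}^2)$. Therefore
$$\frac1{a_{n+L}^2}-\frac1{a_n^2}\ge\frac{\beta}{16La_n^2}\ge\frac{\beta L}{576d^2}.$$
Start at $n=m$ and repeat the move $n\mapsto n+L$ for as long as it stays in $[m,N]$. Each move has length at most $6d/(\delta\sigma_N)=o(N)$. Summing, we obtain
$$\frac1{\delta^2\sigma_N^2}\ge\frac{\beta(\kappa N-o(N))}{576d^2},$$
which contradicts $N\sigma_N^2\to\infty$. This proves the claim.

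For $N\le j\le N+1/\sigma_N$, (3.8) now gives $\|v_j\|\le\|v_N\|+M/N=o(\sigma_N)$. Hence $O_N\to0$.

**Step 2.** *Under (C2) and (R2), $O_N\to0$ along every sequence of indices on which $N\alpha_N\log(2+N\sigma_N)\to\infty$.*

Along such indices $\Lambda=N\sigma_N\to\infty$, because $\alpha_N=o(\sigma_N)$. Put $\gamma=1/(2r+2)$ and $m=\lceil N\Lambda^{-\gamma}\rceil$, so that $m\to\infty$. For integers $1\le P\le1/\sigma_N$, (3.7) gives
$$P/m\le\Lambda^{\gamma-1}\to0,\qquad P^2\sigma_m/m\le\Lambda^{-1/2}\to0.\tag{3.9}$$
Since $n\alpha_n$ is positive and eventually monotone, there is $c_1>0$ with
$$\sum_{n=m}^{N-1}\alpha_n\ge\min\{c_1,N\alpha_N\}\log(N/m)\to\infty.\tag{3.10}$$

Fix $P$ and write $\Delta a_n=a_{n+P}-a_n$ for any sequence $\{a_n\}$. Set
$$q_n=Qx_n-u_n,\qquad\varphi_n=\langle q_n,y_n\rangle,\qquad d_n=\sigma_n-\sigma_{n+P}.$$
Then
$$\Delta y_n=\sigma_n\Delta(Qx_n)+(1-\sigma_n)\Delta u_n-d_nq_{n+P},\qquad \langle q_{n+P},\Delta y_n\rangle=\Delta\varphi_n-\langle\Delta q_n,y_n\rangle .$$
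Both parts of Lemma 2.3 together give
$$\|\Delta y_n\|^2\le\sigma_n\|\Delta x_n\|^2+(1-\sigma_n)\|\Delta u_n\|^2-\tfrac{\sigma_n}2\|\Delta q_n\|^2+2d_n\langle\Delta q_n,y_n\rangle-2d_n\Delta\varphi_n .$$
The two terms containing $\Delta q_n$ add up to at most $Md_n^2/\sigma_n$. Using (3.3) and putting $c_2=h\lambda/2$, we get
$$\|\Delta x_{n+1}\|^2\le(1-c_2\alpha_n)\|\Delta x_n\|^2+M|\Delta\alpha_n|+M\frac{d_n^2}{\sigma_n}-2hd_n\Delta\varphi_n.\tag{3.11}$$

We iterate (3.11) from $m$ to $N-1$. The weights $\pi_n=\prod_{i=n+1}^{N-1}(1-c_2\alpha_i)$ are nondecreasing, lie in $[0,1]$, and satisfy $\sum c_2\alpha_n\pi_n\le1$. For $n\ge m$, conditions (R1) and (R2) give $d_n\le MP\sigma_n/n$ and $|\Delta\alpha_n|\le M\alpha_nP/m$. Hence
$$\sum_{n=m}^{N-1}\pi_n|\Delta\alpha_n|\le M\frac Pm,\qquad\sum_{n=m}^{N-1}\pi_n\frac{d_n^2}{\sigma_n}\le M\frac{P^2\sigma_m}m .$$

For the last term of (3.11) we use cancellation. The sequence $\sigma_n-\sigma_{n+1}$ is nonnegative, eventually monotone and tends to zero. So it is eventually nonincreasing, and $d_n$ is nonincreasing for $n\ge m$. As $\varphi_n$ is bounded, the sum of $\Delta\varphi_n$ over any interval has modulus at most $MP$. Two applications of Lemma 2.4 give
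$$\Big|\sum_{n=m}^{N-1}\pi_nd_n\Delta\varphi_n\Big|\le MPd_m\le M\frac{P^2\sigma_m}m .$$
Altogether,
$$\|x_{N+P}-x_N\|^2\le M\Big[\exp\Big(-c_2\sum_{n=m}^{N-1}\alpha_n\Big)+\frac Pm+\frac{P^2\sigma_m}m\Big].$$
By (3.9) and (3.10), the right-hand side tends to zero uniformly in $P$.

**Step 3.** *$O_N\to0$ and $N\sigma_N\to\infty$.*

The second limit is immediate from either hypothesis. In case (b), every subsequence has a further subsequence to which Step 1 or Step 2 applies, so $O_N\to0$.

In case (a), fix a large $m$. Let $\{\tilde x_n\}_{n\ge m}$ solve (3.1) with $\alpha_n$ replaced by $0$ and $\tilde x_m=x_m$. By (3.3),
$$\|\tilde x_n-x_n\|\le M\sum_{j\ge m}\alpha_j,\qquad n\ge m,$$
with $M$ independent of $m$. Step 1 applies to the bounded sequence $\{\tilde x_n\}$. Thus $\limsup O_N\le2M\sum_{j\ge m}\alpha_j$, and we let $m\to\infty$.

**Step 4.** *$\omega_w(x_n)\subset\Omega$.*

Let $P=\lfloor1/\sigma_N\rfloor$. By Step 3 and (3.7),
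$$\sum_{n=N}^{N+P-1}\sigma_n\to1,\qquad\sum_{n=N}^{N+P-1}(\alpha_n+\sigma_n^2)\to0 .$$
Summing (3.5) over this interval and using $O_N\to0$, we obtain
$$\limsup_{N\to\infty}\langle z-Qz,x_N-z\rangle\le0,\qquad\forall z\in F.$$
Lemmas 3.1(ii) and 2.2(ii) finish the proof. $\square$

## 4 Counterexamples and sharpness of the convergence criteria

The following construction needs neither (R1) nor (R2).

**Theorem 4.1** *Assume (3.2) and either (C1) or (C2). Suppose that there is $c>0$ such that, for infinitely many positive integers $w$, some integer $N=N(w)\ge w$ satisfies*
$$N\le cw^2,\qquad w\sigma_N\le c,\qquad\sum_{n=\lfloor w/2\rfloor}^N\alpha_n\le c.\tag{4.1}$$
*Then there are admissible data with the following properties:*

(i) *$C$ is a closed ball in a separable Hilbert space, $S=I$, $B_1$ is linear, $B_2=0$, $A$ is a multiple of the identity and $D$ is a cone;*

(ii) *$\Omega=\{0\}$;*

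(iii) *the orbit of Algorithm 3.1 from $x_0=0$ has a weak cluster point outside $\Omega$ and has no weak limit.*

*Proof* Put $\tau=0$ unless $U_\alpha$ is the third family. Let $\bar U_\alpha$ be obtained from $U_\alpha$ by replacing $K_\alpha$ with $(1-\lambda\alpha)I$. Our $G$ will be linear, so $\bar U_0=\tau I+(1-\tau)G$ and
$$\bar U_{\alpha_n}=a_nI+a_n'G,\qquad0\le a_n\le\tau,\qquad\tfrac{1-\tau}4\le a_n'\le1-\tau .$$
The sum $\varrho_n=a_n+a_n'$ lies between $(1-\lambda\alpha_n)^2$ and $1-\lambda\alpha_n$. Define
$$g_n=1-h(1-\sigma_n)(1-\varrho_n),\qquad p_n=\frac{h(1-\sigma_n)a_n'}{2g_n},\qquad m_0=0,\quad m_{n+1}=g_nm_n+h\sigma_n .$$
These numbers do not depend on the data, and they satisfy
$$\beta\le g_n\le1,\qquad\tfrac12h\lambda\alpha_n\le1-g_n\le2\lambda\alpha_n,\qquad p:=\tfrac{h(1-\tau)}{16}\le p_n\le\tfrac12 .$$
The rest of the proof has six steps.

**Step 1.** *We have $m_n\to\infty$, and $m_n\le Mm_{n'}$ whenever $n\le n'$. Moreover, there is $c_0>0$ such that all pairs in (4.1) satisfy*
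$$\prod_{n=\lfloor w/2\rfloor}^Ng_n\ge c_0,\qquad w\sigma_w\le Mm_w.\tag{4.2}$$

Under (C1), the first two assertions follow from $\prod g_n>0$ and $\sum\sigma_n=\infty$.

Under (C2), fix $B>0$. For large $n$ we have $m_{n+1}-B\ge g_n(m_n-B)+h\sigma_n/2$, so $m_n$ eventually exceeds $B$ and stays above it. Next, $m_{n+1}$ is a convex combination of $m_n$ and $t_n=h\sigma_n/(1-g_n)$. Since $t_n$ is comparable to $\sigma_n/\alpha_n$, we have $t_j\le Mt_n$ for $j\le n$. The inequalities $m_n\le\max_{j\le n}t_j$ and $m_{n'}\ge\min\{m_n,\inf_{j\ge n}t_j\}$ now give $m_n\le Mm_{n'}$.

Finally, $\log g_n\ge-2\lambda\alpha_n/\beta$, so we may take $c_0=e^{-2\lambda c/\beta}$. The indices $\lfloor w/2\rfloor\le n<w$ alone contribute at least $c_0hw\sigma_w/2$ to $m_w$.

**Step 2.** *Construction of the data, at first with $C=\mathcal H$.*

Let $\ell\ge4(1+\sqrt c)$ be an integer, to be fixed in Step 4. For a pair $(w,N)$ in (4.1), put
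$$W=\ell w,\qquad s=\Big\lfloor\sum_{n<N}p_n\Big\rfloor,\qquad\mathcal H_w=\mathbf R^{s+4W},$$
with coordinates numbered from $0$. Let $\iota(t)$ be the unit vector equal to $W^{-1/2}$ on $[t,t+W)$ and to zero elsewhere. Set
$$b_w=\frac{\iota(W)-\iota(0)}{m_w},\qquad d_w'=\iota(s+W),\qquad d_w=\iota(s+3W).$$
By Step 1, $\|b_w\|=\sqrt2/m_w\to0$. In Step 3 we choose an infinite set $\mathcal W$ of these $w$ with $\sum_{w\in\mathcal W}\|b_w\|<\infty$. Let
$$\mathcal H=\mathbf Re\oplus\bigoplus_{w\in\mathcal W}\mathcal H_w,\qquad b=\sum_{w\in\mathcal W}b_w,\qquad E=\overline{\operatorname{span}}\{d_w:w\in\mathcal W\},$$
where $e$ is a unit vector. Let $Z$ fix $e$ and act on each $\mathcal H_w$ as the right shift that discards the last coordinate. Define
$$B_1=\frac{I-Z}{2\mu_1},\qquad B_2=0,\qquad S=I,\qquad A=\lambda^{-1/2}I,$$
$$D=\{x:\|P_Ex\|\le\langle x,e\rangle\},\qquad Qx=x-\langle x,e\rangle e+b .$$
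Then $B_1$ is $\mu_1$-inverse strongly monotone, $\lambda\|A\|^2=1$, $Q$ is nonexpansive, and
$$G=\tfrac12(I+Z),\qquad K_\alpha=P_D-\lambda\alpha I .$$

Suppose that $\xi=\langle x,e\rangle\ge0$. If $x\notin D$, the formula for the projection onto a circular cone gives
$$P_Dx-x=\frac{\|P_Ex\|-\xi}2\Big(e-\frac{P_Ex}{\|P_Ex\|}\Big).\tag{4.3}$$
Whether or not $x\in D$, it follows for $\lambda\alpha\le\frac12$ that
$$\tfrac12\max\{\xi,\|P_Ex\|\}\le\langle K_\alpha x,e\rangle\le\max\{\xi,\|P_Ex\|\}.\tag{4.4}$$
In particular, all iterates and intermediate vectors have nonnegative $e$-components.

Write $\xi_n=\langle x_n,e\rangle$, and denote components in $\mathcal H_w$ by a superscript $w$. Put
$$v_n=h(1-\sigma_n)(U_{\alpha_n}x_n-\bar U_{\alpha_n}x_n),\qquad r_n=\langle v_n,e\rangle .$$
Then (3.1) becomes
$$x_{n+1}^w=g_n\big((1-p_n)I+p_nZ\big)x_n^w+h\sigma_nb_w+v_n^w,\qquad\xi_{n+1}=(g_n-h\sigma_n)\xi_n+r_n.\tag{4.5}$$
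The vector $v_n$ is a nonnegative combination of vectors of the form (4.3) and their images under $G$. Hence
$$\|v_n^w\|\le r_n,\qquad v_n^w\text{ is supported on the last }W\text{ coordinates of }\mathcal H_w.\tag{4.6}$$

**Step 3.** *The set $\mathcal W$ can be chosen so that $\{x_n\}$ is bounded.*

At each point, $K_\alpha$ multiplies the $d_w$-coordinate by a number in $[-\lambda\alpha,1-\lambda\alpha]$. It multiplies the rest of the $\mathcal H_w$-component by $1-\lambda\alpha$. Freezing these multipliers along the orbit, we can write $u_n^w=V_nx_n^w$ with a linear operator $V_n$ on $\mathcal H_w$ such that
$$\|V_n\|\le\varrho_n,\qquad\|V_n\|\le q_w:=\tau+(1-\tau)\big\|G|_{\mathcal H_w}\big\| .$$
Here $q_w<1$, because $\mathcal H_w$ is finite-dimensional and $Z$ has no nonzero fixed vector in it. Consequently,
$$\|x_n^w\|\le m_n\|b_w\|\le n\|b_w\|,\qquad \|x_{n+1}^w\|\le\Big(1-\frac{h(1-q_w)}2\Big)\|x_n^w\|+\sigma_n\|b_w\|.\tag{4.7}$$
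Thus $x_n^w\to0$ as $n\to\infty$, at a rate that does not depend on $\mathcal W$. By Step 1, also $\|x_n^w\|\le M$ for $n\le w$.

We next extend this bound to $n\ge w$. The coordinates of $b_w$ sum to zero. Taking partial sums gives a vector $\chi$, supported on $[0,2W)$, with
$$\tfrac{1-\tau}2(I-Z)\chi=b_w,\qquad\|\chi\|\le MW/m_w .$$
Then $\bar U_0\chi=\chi-b_w$. Both $\chi$ and $G\chi$ are orthogonal to $d_w$, so $V_n\chi=\bar U_{\alpha_n}\chi$. With $\tilde\sigma_n=\sigma_n/(1-\sigma_n)$, we obtain
$$x_{n+1}^w-\tilde\sigma_n\chi=\big[(\beta+h\sigma_n)I+h(1-\sigma_n)V_n\big](x_n^w-\tilde\sigma_n\chi)+h\sigma_n(\bar U_{\alpha_n}-\bar U_0)\chi .$$
The operator in brackets has norm at most $g_n$. Since $\|\bar U_{\alpha_n}-\bar U_0\|\le1-\varrho_n$, the last term has norm at most $(1-g_n)\tilde\sigma_n\|\chi\|$. As $\tilde\sigma_n$ is nonincreasing, the numbers $J_n=\|x_n^w-\tilde\sigma_n\chi\|+\tilde\sigma_n\|\chi\|$ satisfy
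$$J_{n+1}\le g_nJ_n+2(1-g_n)\tilde\sigma_n\|\chi\| .$$
For $n\ge w$, this and (4.2) give
$$\|x_n^w\|\le J_n\le\|x_w^w\|+2\tilde\sigma_w\|\chi\|\le M\ell .$$

Now put $n_0=1$. Given $n_{i-1}$, choose $w_i$, larger than its predecessors, with $n_{i-1}\|b_{w_i}\|\le2^{-i}$. Then use (4.7) to choose $n_i>n_{i-1}$ with $\|x_n^{w_i}\|\le2^{-i}$ for $n\ge n_i$. Let $\mathcal W=\{w_1,w_2,\dots\}$.

The inequality $\|x_n^{w_i}\|>2^{-i}$ can hold only for $n_{i-1}<n<n_i$. Therefore $\|x_n-\xi_ne\|\le M\ell+1$ for all $n$. Neither $G$ nor $K_{\alpha_n}$ increases the norm of the component orthogonal to $e$. So (4.4) and induction give $0\le\xi_n\le M\ell+1$.

**Step 4.** *If $\ell$ is large enough, then $\langle x_N,d_w'\rangle\ge c_0/4$ for all $w\in\mathcal W$.*

Let $\zeta_i$ be independent Bernoulli variables with means $p_i$, and put $Y_j=\sum_{i=j+1}^{N-1}\zeta_i$. By (4.6), the terms $v_n^w$ never influence the support of $d_w'$. Hence (4.5) gives
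$$\langle x_N,d_w'\rangle=\frac1{m_w}\sum_{j<N}h\sigma_j\Big(\prod_{i=j+1}^{N-1}g_i\Big)\,\mathbb E\,\psi(Y_j-s),\tag{4.8}$$
where
$$\psi(t)=\Big(1-\frac{|t|}W\Big)_+-\Big(1-\frac{|t-W|}W\Big)_+ .$$
We have $\psi(t)\ge\max\{-1,1-2|t|/W\}$ for all $t$, and $\psi(t)\ge0$ for $t\le W/2$. Also,
$$-(j+1)\le\mathbb EY_j-s\le1-p(j+1),\qquad\operatorname{Var}Y_j\le N .$$

For $j<w$, we get $\mathbb E|Y_j-s|\le w+\sqrt N\le W/4$, so $\mathbb E\psi(Y_j-s)\ge\frac12$. By (4.2), these indices contribute at least $c_0/2$ to (4.8). For the remaining indices, Chebyshev's inequality gives
$$\sum_{j=w}^{N-1}\mathbb P(Y_j-s>W/2)\le\sum_{j\ge0}\frac N{(W/4+p(j+1))^2}\le\frac{4N}{pW}.$$
It follows that
$$\langle x_N,d_w'\rangle\ge\frac{c_0}2-\frac{4N\sigma_w}{pWm_w}\ge\frac{c_0}2-\frac{4c}{p\ell}\cdot\frac{w\sigma_w}{m_w}.$$
By (4.2), the last ratio has a bound independent of $\ell$ and $\mathcal W$. We can therefore fix $\ell$, before choosing $\mathcal W$, so that the right-hand side is at least $c_0/4$.

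**Step 5.** *$\limsup\xi_n>0$.*

Suppose that $\xi_n\to0$, and let $w\to\infty$ in $\mathcal W$. Let $N'$ be the least integer with $\sum_{n=N}^{N'-1}p_n\ge2W$. Then $N'-N=O(w)$. By (4.1), and by (C1) or (C2),
$$\sum_{n=N}^{N'-1}\sigma_n=O(1),\qquad\sum_{n=N}^{N'-1}\alpha_n\to0,\qquad\prod_{n=N}^{N'-1}g_n\to1 .$$
The second equation in (4.5) now gives
$$\sum_{n=N}^{N'-1}r_n=\xi_{N'}-\xi_N+\sum_{n=N}^{N'-1}(1-g_n+h\sigma_n)\xi_n\to0 .$$
Put $Y=\sum_{n=N}^{N'-1}\zeta_n$. The first equation in (4.5), together with (4.6), Step 3 and $\|b_w\|\to0$, yields
$$\langle x_{N'},d_w\rangle=\mathbb E\langle x_N,(Z^*)^Yd_w\rangle+o(1).$$
Here $\|(Z^*)^Yd_w-d_w'\|^2\le2|Y-2W|/W$ and $\mathbb E|Y-2W|=O(\sqrt W)$. By Step 4,
$$\langle x_{N'},d_w\rangle\ge c_0/4+o(1).$$
The same bound holds for $\langle Gx_{N'},d_w\rangle$, since $\|Z^*d_w-d_w\|\to0$.

Applying (4.4) once or twice, according to the family $U_\alpha$, we find $\langle u_{N'},e\rangle\ge c_0/16+o(1)$. Hence $\xi_{N'+1}\ge hc_0/32+o(1)$, which contradicts $\xi_n\to0$.

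**Step 6.** *Passage to a ball.*

Let $C$ be a closed ball centered at $0$, of radius $R_0$, that contains $b$, the orbit, all $Qx_n$ and all intermediate vectors. Replace $Q$ by $P_CQ$ and restrict the other self-mappings and the $B_i$ to $C$. The new data are admissible and generate the same orbit.

We have $\Xi=[-R_0,R_0]e$ and $F=[0,R_0]e$. Since $Q(te)=b\perp e$, a point $te\in F$ lies in $\Omega$ exactly when $t(t'-t)\ge0$ for all $t'\in[0,R_0]$. Thus $\Omega=\{0\}$. By Step 5, some weak cluster point has a positive $e$-component. By Lemma 3.1(iii), the orbit has no weak limit. $\square$

We can now state the exact criteria. Call the parameters *reliable* if $\omega_w(x_n)\subset\Omega$ for all admissible data and every bounded orbit of Algorithm 3.1.

**Theorem 4.2** *Assume (3.2) and (R1).*

(i) *Under (C1), the parameters are reliable if and only if $n\sigma_n^2\to\infty$. The necessity does not require (R1).*

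(ii) *Under (C2) and (R2), the parameters are reliable if and only if*
$$n\sigma_n^2+n\alpha_n\log(2+n\sigma_n)\to\infty .$$

*In both cases, failure of the criterion gives an example as in Theorem 4.1.*

*Proof* Sufficiency is Theorem 3.1. For necessity in (i), take infinitely many $N$ on which $N\sigma_N^2$ is bounded, and put $w=\lceil\sqrt N\rceil$. Then (4.1) holds.

For (ii), take infinitely many $w$ on which $w\sigma_w^2+w\alpha_w\log(2+w\sigma_w)$ is bounded. The positive, eventually monotone sequences $n\sigma_n^2$ and $n\alpha_n$ are then bounded. Hence $n\sigma_n^2\le Mw\sigma_w^2$ and $n\alpha_n\le Mw\alpha_w$ for $n\ge w$. Put $N=\lceil w(1+w\sigma_w)^2\rceil$. Then $N=O(w^2)$ and
$$w\sigma_N\le Mw\sigma_w\sqrt{w/N}\le M .$$
By (R2), $\alpha_n\le M\alpha_w$ for $\lfloor w/2\rfloor\le n\le w$. Therefore
$$\sum_{n=\lfloor w/2\rfloor}^N\alpha_n\le Mw\alpha_w\big(1+\log(N/w)\big)\le Mw\alpha_w\log(2+w\sigma_w)=O(1).$$
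So (4.1) holds again. $\square$

**Corollary 4.1** *Assume (3.2), and let $\sigma_n=cn^{-a}$ for large $n$, where $c>0$ and $0<a\le1$. Under (C1), the parameters are reliable if and only if $a<\frac12$. Under (C2) and (R2), they are reliable if and only if either $a<\frac12$, or $\frac12\le a<1$ and $\alpha_n\,n\log n\to\infty$.*

*Proof* Apply Theorem 4.2. For $a=1$, condition (C2) forces $n\alpha_n\to0$, so (1.2) fails. $\square$

The same threshold governs Moudafi's iteration.

**Corollary 4.2** *Let $0<\beta<1$, and let $\{\sigma_n\}$ satisfy (3.2) and (R1). The following are equivalent:*

(i) *for every $C$ and all nonexpansive $T,Q:C\to C$ with $F=\operatorname{Fix}(T)\ne\emptyset$, every bounded orbit of (1.1) satisfies $\omega_w(x_n)\subset\Omega$;*

(ii) *$n\sigma_n^2\to\infty$.*

*Proof* If (ii) fails, take the example from Theorem 4.2(i) with $\alpha_n=0$, and put $T=U_0$.

Conversely, choose $t\in(h,1)$. Replacing $T$, $Q$ and $h$ by $(1-t)I+tT$, $(1-t)I+tQ$ and $h/t$ changes neither (1.1) nor $\Omega$. The new $T$ equals $G$ for $B_1=I-T$, $\mu_1=t$ and $B_2=0$. So Theorem 3.1(a) applies with $S=I$, $\alpha_n=0$ and $D$ the whole space. $\square$

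Finally, the weak convergence in Theorem 3.1 cannot be upgraded.

**Proposition 4.1** *For any parameters satisfying (3.2) and either (C1) or (C2), there are admissible data on a ball, with $F=\Omega=\{0\}$, and an orbit that converges weakly but not strongly.*

*Proof* In $\ell^2$, let $S=I$, let $D$ be the whole space, and let $Qx=x+b$. Take $G=\operatorname{diag}(1-\epsilon_i)$ with $0<\epsilon_i<1$, that is, $B_1=(I-G)/\mu_1$ and $B_2=0$. We keep the notation $g_n,p_n,m_n$ from the proof of Theorem 4.1. The $i$th coordinate of the orbit from $0$ is $b_im_n(\epsilon_i)$, where
$$m_0(\epsilon)=0,\qquad m_{n+1}(\epsilon)=g_n(1-2\epsilon p_n)m_n(\epsilon)+h\sigma_n .$$
For fixed $\epsilon>0$, we have $0\le m_n(\epsilon)\le n$ and $m_n(\epsilon)\to0$ as $n\to\infty$. For fixed $n$, $m_n(\epsilon)\to m_n$ as $\epsilon\to0$. Since $m_n\to\infty$, it follows that $\max_nm_n(\epsilon)\to\infty$ as $\epsilon\to0$.

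Put $b_i=1/\max_nm_n(\epsilon_i)$. As in Step 3, choose $\epsilon_i$ and $1=n_0<n_1<\cdots$ so that $b_i\le2^{-i}$ and the $i$th coordinate exceeds $2^{-i}$ only for $n_{i-1}<n<n_i$. Each coordinate has maximum $1$ and tends to zero. Thus $\|x_n\|\le2$, $x_n\rightharpoonup0$ and $\limsup\|x_n\|\ge1$. We pass to a ball as in Step 6. $\square$

**Remark 4.1** These results relate to earlier work as follows.

(i) The contraction hypothesis in Theorems 3.1, 3.2, 4.1 and 4.2 of [4] cannot be relaxed to nonexpansiveness. This remains so if $C$ is bounded, $\Omega$ is a singleton and only weak convergence is asked for. With positive summable $\alpha_n$, the example in Theorem 4.1 meets all the other hypotheses, including the residual conditions.

(ii) The a posteriori hypothesis $\|x_{n+1}-x_n\|=o(\sigma_n)$ used in [8] holds automatically for bounded orbits of (1.1) under (3.2), (R1) and $n\sigma_n^2\to\infty$, by Step 1 of Theorem 3.1. Corollary 4.2 shows that, for such regular weights, $n\sigma_n^2\to\infty$ is also necessary for cluster points always to be solutions.

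(iii) For $\sigma_n=n^{-a}$ with $\frac12\le a<1$, the condition $|\sigma_{n+1}-\sigma_n|=o(\alpha_n\sigma_n)$ requires $n\alpha_n\to\infty$. For identifying cluster points, the exact requirement on regular $\alpha_n$ is weaker by a factor $\log n$. The condition $\sum\alpha_n=\infty$ is not enough, as $\alpha_n=1/(n\log n)$ shows.
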